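# Convergence Radius of the Sheng-Zou-Broyden Method and Counterexamples for Zero Residual Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Ogasawara and Yabe (2003) proved local q-superlinear convergence of the unit-step Sheng-Zou-Broyden method when the optimal residual norm $\rho$ is positive, and left the case $\rho=0$ open. We strengthen their theorem and settle the open case in the negative. For $\rho>0$, under their assumptions on the problem, we obtain the error bound $(K/k)^{k/2}$, and for the convex class we remove the need for an accurate initial Hessian approximation. For the standard initialization and secant vector, and a Lipschitz Jacobian of full rank, we enlarge the guaranteed convergence radius from $O(\rho)$ to order $\rho^{1/3}$ as $\rho\to0$. This exponent is optimal in the worst case. For $\rho=0$, we construct a smooth strongly convex problem on which every member of the family has cycles arbitrarily near the solution. For each fixed Broyden parameter, q-superlinear convergence also fails on a linear problem, from open sets of arbitrarily accurate initial data.

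**Keywords:** Nonlinear least squares problems, Sheng-Zou-Broyden method, radius of convergence, zero residual, q-superlinear convergence

## 1. Introduction

Let $r:\mathbf R^n\to\mathbf R^m$, $m\ge n$, have Jacobian $J$. We study the problem

$$\text{minimize } f(x)=\tfrac12\|r(x)\|^2 .$$

The gradient of $f$ is $g=J^\top r$, and its Hessian is $G=J^\top J+S$ with $S=\sum_i r_i\nabla^2r_i$. We write $\rho=\|r(x_*)\|$ for the residual norm at a local minimizer $x_*$.

Factorized structured quasi-Newton methods, such as those of Yabe and Takahashi [13], replace $G(x_k)$ by $(J_k+W_k)^\top(J_k+W_k)$. Sheng and Zou [11] added the requirement $W_k^\top r_k=0$, under which each step solves a linear least squares problem. Their BFGS-like update was generalized by Yabe [12] to the Sheng-Zou-Broyden (SZ-Broyden) family.

Ogasawara and Yabe [9] proved that this method converges q-superlinearly if $\rho>0$, the Broyden parameters are nonnegative and bounded, and both the initial point and the initial Hessian approximation are sufficiently accurate. To our knowledge, this is still the strongest convergence result for the method. Its constants involve $1/\rho$, and the radius supplied by its proof is $O(\rho)$. Section 6 of [9] asks whether superlinear convergence, or even local convergence, survives at $\rho=0$.

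Other methods are known to handle both cases. The methods of Huschens [6] and of Zhang, Chen and Deng [14] use residual scaling, and the hybrid methods of Al-Baali and Fletcher [1] and Fletcher and Xu [4] switch to Gauss-Newton steps. For unstructured updates, Griewank and Toint [5] and Rodomanov and Nesterov [10] obtained local results without an accurate initial matrix, and bounds of the form $(K/k)^{k/2}$ appear in [10] and in Jin and Mokhtari [7]. These analyses do not involve the projection that enforces $W_k^\top r_k=0$, which is the source of the difficulty when $\rho$ is small.

Our purpose is to determine how local convergence of the SZ-Broyden method depends on $\rho$.

- For $\rho>0$, Theorem 1 contains Theorems 1 and 2 of [9] and adds a rate. For the convex class, it admits any positive definite initial approximation, with a radius that depends on its quality.
- Under the standard initialization and secant vector, and for a Lipschitz Jacobian of full rank, Theorem 2 gives a radius of order $\rho^{1/3}$ for small $\rho$. Proposition 1 shows that the exponent cannot be lowered. For the convex class, delaying the first update makes the radius independent of $\rho\ge0$ (Corollary 1).
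- Theorems 3 and 4 answer both parts of the question in [9] negatively. Every update in these counterexamples is well-defined.

Section 2 lists the assumptions and Section 3 recalls the method. Section 4 contains two matrix lemmas. The convergence theorems are proved in Section 5 and the counterexamples in Section 6.

## 2. Notation and Assumptions

The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_{\min}$ is the smallest singular value. We put $e=x-x_*$ and abbreviate $J(x_k)$, $J(x_*)$ to $J_k$, $J_*$, and so on. Within one iteration, the indices $k$ and $k+1$ are omitted and written as $+$, respectively.

Let $\mathcal D=\{x:\|x-x_*\|<\varepsilon_*\}$. The following are the assumptions of [9], stated on a common ball.

**(A1)** $r$ is twice differentiable on $\mathcal D$.

**(A2)** $\|r(x)\|\ge\rho=\|r_*\|$ on $\mathcal D$.

**(A3)** For some $p\in(0,1]$, both $\|J(x)-J_*\|$ and $\|G(x)-G_*\|$ are at most $\xi\|x-x_*\|^p$ on $\mathcal D$.

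**(A4)** The eigenvalues of $G_*$ lie in $[\nu_{\min},\nu_{\max}]$, where $\nu_{\min}>0$.

**(A5)** For $x,x_+\in\mathcal D$ and $s=x_+-x$, the secant vector $y^\flat$ satisfies
$$\|y^\flat-S_*s\|\le\zeta\max(\|e\|,\|e_+\|)^p\|s\| .$$

The standard secant vector is the Dennis-Biggs vector

$$y^\flat=(J_+-J)^\top r_+ . \tag{2.1}$$

It equals $g_+-g-J^\top(r_+-r)$. Hence it satisfies (A5), with $\zeta$ independent of $\rho$, by (A3) and the mean value inequality.

Some results need one further assumption.

**(A6)** $J$ is Lipschitz continuous on $\mathcal D$ with constant $L$, and $\sigma_{\min}(J_*)\ge\nu_J>0$.

In Sections 4 and 5, the Broyden parameters lie in $[0,\phi_U]$. The case $\phi_U\le1$ is the convex class. A *constant* may depend on $n$, $\phi_U$, $\varepsilon_*$, an upper bound for $\|J_*\|$, and the numbers in those of (A3)–(A6) that are assumed. **It never depends on $\rho$.** The same applies to $O(\cdot)$.

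## 3. The SZ-Broyden Method

Let $M$ have full column rank, and let $C=M^\top M$, $s^\top y>0$ and $\phi\ge0$. Define

$$\Delta(s,y,M,\phi)=(1-\sqrt\phi)\frac{Ms}{s^\top Cs}(\sqrt\lambda\,y-Cs)^\top+\sqrt\phi\,M(\sqrt\lambda\,C^{-1}y-s)\frac{y^\top}{s^\top y}, \tag{3.1}$$

where

$$\lambda^{-1}=(1-\phi)\frac{s^\top y}{s^\top Cs}+\phi\frac{y^\top C^{-1}y}{s^\top y}\ \ge\ \frac{s^\top y}{s^\top Cs}>0 .$$

**SZ-Broyden Method.**

*Step 0.* Take $x_0$ and $W_0$ with $W_0^\top r_0=0$. The standard initialization is $W_0=0$.

*Step 1.* With $N=J+W$, let $s$ minimize $\|r+Ns\|$, and put $x_+=x+s$.

*Step 2.* Compute
$$Q=\frac{r_+r_+^\top}{\|r_+\|^2},\quad P=I-Q,\quad M=P(J_++W),\quad y=J_+^\top PJ_+s+y^\flat,$$
$$W_+=PW+\Delta(s,y,M,\phi),$$
and repeat from Step 1.

The method stops if the gradient vanishes. Near $x_*$ this means that $x_*$ has been reached, and we ignore this trivial case in the convergence proofs.

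Following [9], we regard an update as *well-defined* when $r_+\ne0$, $M$ has full column rank and $s^\top y>0$. Write $B=N^\top N$. A well-defined update satisfies $W_+^\top r_+=0$ and

$$N_+=QJ_++M+\Delta,\qquad B_+=J_+^\top QJ_++\mathrm{Broy}(C,s,y,\phi), \tag{3.2}$$

where

$$\mathrm{Broy}(C,s,y,\phi)=C-\frac{Css^\top C}{s^\top Cs}+\frac{yy^\top}{s^\top y}+\phi\,(s^\top Cs)vv^\top,\qquad v=\frac{y}{s^\top y}-\frac{Cs}{s^\top Cs}.$$

Moreover, $B_+$ is positive definite. See [12] and [9, Section 3] for these facts. Since $W^\top r=0$, Step 1 is equivalent to $Bs=-g$.

Substitution in (3.1) gives a special case that does not depend on $\phi$. For $\tau>0$,

$$y=\tau^2Cs\quad\Longrightarrow\quad\Delta=(\tau-1)\frac{(Ms)(Ms)^\top}{\|Ms\|^2}M . \tag{3.3}$$

## 4. Preliminaries

We use the function $\psi(A)=\operatorname{tr}A-\ln\det A-n$ of Byrd and Nocedal [2] on symmetric positive definite matrices. It is nonnegative, vanishes only at $I$, and has compact sublevel sets. The first lemma is a variant of the potential estimates in [2, 10].

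**Lemma 1** *There is $\Psi_0\in(0,\infty]$, depending only on $n$ and $\phi_U$ and infinite if $\phi_U\le1$, with the following property. For each $\Psi\in(0,\Psi_0)$ there is $\gamma>0$ such that*

$$\psi(\mathrm{Broy}(A,s,s,\phi))\le\psi(A)-\gamma\frac{\|(A-I)s\|^2}{\|s\|^2}$$

*whenever $\psi(A)\le2\Psi$, $s\neq0$ and $\phi\in[0,\phi_U]$.*

**Proof.** We may take $s$ to be the first coordinate vector. Write

$$A=\begin{pmatrix}a&b^\top\\ b&H+bb^\top/a\end{pmatrix},\qquad T=\mathrm{Broy}(A,s,s,\phi)=\begin{pmatrix}1&0\\0&H+\phi bb^\top/a\end{pmatrix}.$$

Then $\|(A-I)s\|^2=(a-1)^2+\|b\|^2$ and

$$\psi(A)-\psi(T)=(a-1-\ln a)+(1-\phi)\frac{\|b\|^2}{a}+\ln\Big(1+\phi\frac{b^\top H^{-1}b}{a}\Big).$$

On the sublevel set, $a$ and the eigenvalues of $H$ lie in a compact subset of $(0,\infty)$, and $b$ is bounded. The first term is therefore at least $\gamma_1(a-1)^2$, and the last is at least $\gamma_2\phi\|b\|^2/a$, with $\gamma_1,\gamma_2>0$.

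It remains to bound $1-\phi+\gamma_2\phi$ from below. For $\phi\le1$ it is at least $\min(1,\gamma_2)$. In general, $H\to I$, $a\to1$ and $b\to0$ as $\Psi\to0$, so $\gamma_2$ can be taken arbitrarily close to 1. Thus $1-\phi+\gamma_2\phi\ge1/2$ on $[0,\phi_U]$ for small $\Psi$. □

The next lemma bounds the correction separately in each direction. This matters when $M$ is nearly rank-deficient.

**Lemma 2** *Let $M$ have full column rank, let $s\ne0$, and suppose that*

$$\vartheta:=\frac{\|y-Cs\|}{\sigma_{\min}(M)^2\|s\|}\le\frac12 .$$

*Then $s^\top y>0$, and $\|\Delta(s,y,M,\phi)d\|\le K\vartheta\|Md\|$ for all $d\in\mathbf R^n$, where $K$ depends only on $\phi_U$.*

**Proof.** Put $\tilde s=C^{1/2}s$ and $\tilde y=C^{-1/2}y$, and scale $(s,y)$ so that $\|\tilde s\|=1$. Then $\|\tilde y-\tilde s\|\le\vartheta$. Hence $\lambda^{-1}\ge s^\top y\ge1/2$, $\lambda=1+O(\vartheta)$, and $h:=\sqrt\lambda\,\tilde y-\tilde s=O(\vartheta)$. Formula (3.1) becomes

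$$\Delta=MC^{-1/2}\Big[(1-\sqrt\phi)\,\tilde sh^\top+\sqrt\phi\,\frac{h\tilde y^\top}{s^\top y}\Big]C^{1/2}.$$

The bracket is $O(\vartheta)$, the matrix $MC^{-1/2}$ is an isometry, and $\|C^{1/2}d\|=\|Md\|$. □

## 5. Superlinear Convergence and the Radius of Convergence

We write $\widehat B=G_*^{-1/2}BG_*^{-1/2}$ and $\widehat s=G_*^{1/2}s$.

**Theorem 1** *Assume* (A1)–(A5) *and $\rho>0$. Let $0<\Psi<\Psi_0$, so that $\Psi$ is arbitrary for the convex class. There are constants $c,K>0$, depending also on $\Psi$, with the following property. If $W_0^\top r_0=0$, $B_0$ is positive definite, and*

$$\psi(\widehat B_0)\le\Psi,\qquad\|e_0\|\le c\min(1,\rho),$$

*then the SZ-Broyden method is well-defined, converges q-superlinearly to $x_*$, and satisfies*

$$\|e_k\|\le(K/k)^{k/2}\|e_0\|,\qquad k\ge1. \tag{5.1}$$

*Given $\varrho\in(0,1)$, we also have $\|e_{k+1}\|\le\varrho\|e_k\|$ for all $k$ if $\Psi$ and $c$ are small enough.*

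**Proof.** Put

$$\eta_k=\|e_k\|^p+\frac{\|e_k\|}{\rho},\qquad t_k=\frac{\|(\widehat B_k-I)\widehat s_k\|}{\|\widehat s_k\|}.$$

We first examine one iteration with $\psi(\widehat B)\le2\Psi$, $W^\top r=0$ and $\eta\le\bar\eta$, where $\bar\eta$ is a sufficiently small constant. The matrices $B$, $B^{-1}$ and $W$ are then bounded. Thus $s$ and $e_+$ are $O(\|e\|)$, and $x_+\in\mathcal D$. The identity $G_*e_+=(G_*e-g)-(B-G_*)s$ gives

$$\|e_+\|\le K_1(t+\eta)\|e\|. \tag{5.2}$$

By (A2) and $W^\top r=0$,

$$\|QJ_+\|=\frac{\|g_+\|}{\|r_+\|}=O(\eta),\qquad\|QW\|=\frac{\|W^\top(r_+-r)\|}{\|r_+\|}=O(\eta).$$

Together with (A3) and (A5), these bounds yield $M=N+O(\eta)$, $C=B+O(\eta)$ and $y=G_*s+O(\eta\|s\|)$. In particular, the update is well-defined.

The Broyden formula commutes with the change of variables by $G_*^{1/2}$. After that change it is smooth near the compact set of arguments $(A,s,s,\phi)$ with $\psi(A)\le2\Psi$, $\|s\|=1$ and $\phi\in[0,\phi_U]$. Hence (3.2) gives

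$$\widehat B_+=\mathrm{Broy}(\widehat B,\widehat s,\widehat s,\phi)+O(\eta).$$

Since $\psi$ is Lipschitz near its sublevel set, Lemma 1 implies

$$\psi(\widehat B_+)\le\psi(\widehat B)-\gamma t^2+K_2\eta. \tag{5.3}$$

Now set

$$K=2K_1^2\Big(\frac{2\Psi}{\gamma}+1\Big),\qquad K_3=1+\sum_{j\ge1}\max\{(K/j)^{j/2},(K/j)^{pj/2}\},$$

and choose $c$ so that $K_3(c^p+c)\le\min(\bar\eta,1,\Psi/K_2)$.

Suppose that $\psi(\widehat B_j)\le2\Psi$ and (5.1) hold up to index $k$. Then $\sum_{j\le k}\eta_j\le K_3\eta_0\le K_3(c^p+c)$, so (5.2) and (5.3) apply at iterations $0,\dots,k$. Summing (5.3) gives

$$\psi(\widehat B_{k+1})+\gamma\sum_{j\le k}t_j^2\le2\Psi .$$

By (5.2) and the arithmetic-geometric mean inequality,

$$\frac{\|e_{k+1}\|}{\|e_0\|}\le\Big(\frac{2K_1^2}{k+1}\sum_{j\le k}(t_j^2+\eta_j^2)\Big)^{(k+1)/2}\le\Big(\frac K{k+1}\Big)^{(k+1)/2}.$$

This completes the induction. It also shows that $t_k\to0$ and $\eta_k\to0$, so (5.2) gives q-superlinear convergence.

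Finally, one constant $K_1$ serves for all $\Psi\le1$, and $t_k\le\|\widehat B_k-I\|$ is uniformly small when $\Psi$ is small. The last assertion follows from (5.2) by choosing first $\Psi$ and then $c$. □

Since $\psi$ is continuous at $I$, the case of small $\Psi$ recovers Theorems 1 and 2 of [9].

Both the proof above and that of [9] treat $QJ_+$ as a small perturbation. The next theorem covers starting points for which $QJ_1$ is of order one and $M_0$ is nearly rank-deficient.

**Theorem 2** *Assume* (A1)–(A4), (A6) *and $\rho>0$, and use $W_0=0$ and the vector* (2.1). *There are constants $c,\rho_0>0$ such that the SZ-Broyden method is well-defined and converges q-superlinearly to $x_*$ whenever*

$$\|e_0\|\le c\min(1,\rho^{1/3})$$

*and either $\rho\le\rho_0$ or $\phi_U\le1$.*

**Proof.** Suppose first that $\rho\le\rho_0$. In this proof, $o(1)$ denotes a quantity that tends to zero as $(c,\rho_0)\to(0,0)$, uniformly over all problems with the given constants. We show that two iterations lead to data covered by Theorem 1.

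*Two estimates.* Since $J_*^\top r_*=0$, Step 1 gives

$$e_+=B^{-1}N^\top\{We+(Je-r+r_*)\}-B^{-1}(J-J_*+W)^\top r_* .$$

For small $\|e\|$ and $\|W\|$, assumption (A6) therefore implies

$$\|e_+\|\le K\big(\|We\|+\|e\|^2+\rho\|e\|+\rho\|W\|\big). \tag{5.4}$$

Next, suppose that $\|e_+\|^2=o(\rho)$. We have $r_+=r_*+J_+e_++o(\rho)$, and the projection of $r_*$ onto the range of $J_+$ is $O(\|J_+^\top r_*\|)=O(\rho\|e_+\|)$. So the distance from $r_+$ to that range is at least $\rho/2$. The angle between $r_+$ and any nonzero $J_+d$ thus has sine at least $\rho/(2\|r_+\|)$. Since $\sigma_{\min}(J_+)\ge\nu_J/2$, we obtain

$$\sigma_{\min}(PJ_+)\ge\frac{\nu_J\,\rho}{4\|r_+\|}. \tag{5.5}$$

*The first iteration.* By (5.4), $\|e_1\|=o(\rho^{2/3})$. Hence $\|e_1\|^2=o(\rho)$ and $\|r_1\|^3=o(\rho^2)$. Since $W_0=0$, we have $M_0=P_0J_1$ and

$$\|y_0-C_0s_0\|=\|y_0^\flat\|\le L\|r_1\|\|s_0\|.$$

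By (5.5), the number $\vartheta$ in Lemma 2 is $O(\|r_1\|^3/\rho^2)=o(1)$. The update is therefore well-defined, and

$$\|W_1d\|\le o(1)\,\|P_0J_1d\|\qquad\text{for all }d .$$

In particular, $\|W_1\|=o(1)$. The bound is much smaller in the direction $e_1$. Indeed, $P_0r_1=0$ gives

$$P_0J_1e_1=-P_0r_*+O(\|e_1\|^2)=O(\rho),$$

so $\|W_1e_1\|=o(\rho)$.

*The second iteration.* Now (5.4) gives $\|e_2\|=o(\rho)$. Thus $\|r_2\|\le2\rho$, and (5.5) shows that $\sigma_{\min}(M_1)\ge\nu_J/8-o(1)$. Also,

$$\|y_1-C_1s_1\|=O\big((\|W_1\|+\|r_2\|)\|s_1\|\big).$$

By Lemma 2, this update is well-defined and $\|W_2\|=o(1)$.

The matrix $S_*$ is the derivative of $J(x)^\top r_*$ at $x_*$, so $\|S_*\|\le L\rho$. It follows that $B_2=G_*+o(1)$. Since $W_2^\top r_2=0$ and $\|e_2\|=o(\rho)$, Theorem 1 applies from $(x_2,W_2)$ once $c$ and $\rho_0$ are small enough. Fix such values.

If $\rho>\rho_0$ and $\phi_U\le1$, then (A6) bounds $\psi(\widehat B_0)$ by a constant. Theorem 1 applies directly after a further reduction of $c$. □

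The exponent $1/3$ cannot be replaced by a smaller one.

**Proposition 1** *For every sufficiently small $\rho>0$, there is a $C^\infty$ problem with optimal residual norm $\rho$ that satisfies the assumptions of Theorem 2, with $p=1$ and constants independent of $\rho$, and has the following property. For some $x_0$ with $\|e_0\|=(4\rho)^{1/3}$, the method with $W_0=0$ and* (2.1) *gives $s_0^\top y_0<0$.*

**Proof.** Fix a smooth function $\chi$ supported in $(1/2,3/2)$ with $\chi(1)=-1$ and $\chi'(1)=-1/2$. Let $n=1$, $a=(4\rho)^{1/3}$ and

$$r(x)=(h(x),\rho)^\top,\qquad h(x)=x+a^2\chi(x/a).$$

Uniformly in $a$, we have $h''=O(1)$, $h'=1+O(|x|)$ and $G=h'^2+hh''=1+O(|x|)$. The assumptions therefore hold at $x_*=0$.

From $x_0=a$ we get $x_1=a^2/(2-a)\in(a^2/2,\,a/2)$. Hence

$$\frac{y_0}{s_0}=\frac{\rho^2}{\rho^2+x_1^2}-\frac{ax_1}{2(a-x_1)}<\frac{\rho^2}{x_1^2}-\frac{x_1}2<0,$$

because $x_1^3>a^6/8=2\rho^2$. □

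**Remark 1** This breakdown is not peculiar to formula (3.1). Any $W_+$ satisfying both $W_+^\top r_+=0$ and the secant condition $B_+s=J_+^\top J_+s+y^\flat$ must satisfy $s^\top y=\|PN_+s\|^2\ge0$.

Theorem 2 also yields a simple modification that works for all residuals. Switching between Gauss-Newton and quasi-Newton steps is an established idea [1, 4, 11]. Here one switch suffices, its threshold is arbitrary, and the radius is uniform in $\rho$.

**Corollary 1** *Assume* (A1)–(A4), (A6) *and $\phi_U\le1$, use* (2.1), *and fix $\kappa>0$. Start with $W_0=0$ and keep $W_{k+1}=0$ until the first $k$ with $\|s_k\|\le\kappa\|r_{k+1}\|$. Apply Step 2 at that iteration and at all later ones. There is a constant $\varepsilon>0$, depending on $\kappa$ but not on $\rho\ge0$, such that $\|e_0\|\le\varepsilon$ implies that the iteration is well-defined and converges q-superlinearly to $x_*$. The convergence is q-quadratic if $\rho=0$.*

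**Proof.** Let $c$ be as in Theorem 2. While $W_k=0$, (5.4) gives

$$\|e_{k+1}\|\le K(\|e_k\|+\rho)\|e_k\|.$$

Choose $\varepsilon\le c$ and $\rho_1>0$ so small that $4\kappa\rho_1^{2/3}\le c$ and that, for $\rho\le\rho_1$, these steps satisfy

$$\|e_{k+1}\|\le\tfrac14\|e_k\|,\qquad\kappa\|r_{k+1}\|\le\kappa\rho+\tfrac12\|e_k\|.$$

Then $\|s_k\|\ge\frac34\|e_k\|$, so a switch at index $k$ forces $\|e_k\|\le4\kappa\rho\le c\rho^{1/3}$.

If $\rho=0$, no switch occurs and the convergence is quadratic. If $0<\rho\le\rho_1$, a switch must occur, since otherwise $s_k\to0$ while $\|r_{k+1}\|\ge\rho$. Theorem 2 then applies from $x_k$. If $\rho>\rho_1$, a further reduction of $\varepsilon$ makes the switch occur at $k=0$ and places $x_0$ within the radius of Theorem 2. □

## 6. Zero Residual Problems

We return to the unmodified method with the vector (2.1). In this section $x_*=0$, $E$ is the $3\times2$ matrix with $Ex=(x^\top,0)^\top$, and $R$ is the counterclockwise rotation of the plane by $\pi/2$.

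### 6.1. Failure of local convergence

We first construct a symmetric orbit and then interpolate a function through it. This strategy is familiar from the nonconvex line search examples of Dai [3] and Mascarenhas [8].

**Lemma 3** *Let $a_0>a_1>a_2>a_3=0$ and $\tilde R=\operatorname{diag}(R,1)$. For small $t>0$ there are data $(x_k,r_k,J_k)$, $k\ge0$, with the following properties.*

(i) *$x_{k+3}=Rx_k$, $r_{k+3}=\tilde Rr_k$ and $J_{k+3}=\tilde RJ_kR^\top$.*

(ii) *For $k=0,1,2$, we have $r_k=(a_k-a_{k+1},0,0)^\top$, while $x_k\to(a_k,0)^\top$ and $J_k\to E$ as $t\to0$.*

(iii) *For any residual function with these values and Jacobians, and any $\phi_k\ge0$, the method started at $x_0$ with $W_0=0$ is well-defined and generates $\{x_k\}$.*

**Proof.** All estimates refer to $t\to0$ with the $a_k$ fixed. Put $b_k=a_k-a_{k+1}$, $\tau=ta_2/a_0$, $j_0=(1,0)^\top$ and

$$J_0=\begin{pmatrix}j_0^\top\\ (0,\ 1)\\ (t,\ 0)\end{pmatrix},\qquad J_1=\begin{pmatrix}j_1^\top\\ (-t,\ 1)\\ (0,\ t)\end{pmatrix},\qquad J_2=\begin{pmatrix}j_2^\top\\ (0,\ 1)\\ (t^2,\ 0)\end{pmatrix}.$$

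The vectors $j_1$, $j_2$ and the point $x_0$ are chosen below. Note that $P_0=P_1=\operatorname{diag}(0,1,1)$.

*Iteration 0.* The step is $s_0=-(b_0/(1+t^2),0)^\top$. The matrix $M_0=P_0J_1$ has rank two and does not depend on $j_1$. Only the second component of $M_0s_0$ is nonzero, and

$$C_0s_0=\frac{b_0t}{1+t^2}(-t,1)^\top,\qquad y_0=C_0s_0+b_1(j_1-j_0).$$

Choose

$$j_1=j_0-(1-\tau^2)C_0s_0/b_1=(1+O(t^2),\,O(t))^\top .$$

Then $y_0=\tau^2C_0s_0$. By (3.3), the only nonzero row of $W_1$ is the second, which equals $(\tau-1)(-t,1)$.

*Iteration 1.* The rows of $N_1$ are $j_1^\top$, $(-\tau t,\tau)$ and $(0,t)$. The trial step $(-b_1,0)^\top$ leaves a residual $O(t^2)$, so $r_1+N_1s_1=O(t^2)$. The third and first components of this relation give

$$s_1=(-b_1,0)^\top+O(t).$$

The matrix $M_1$ has nonzero rows $((1-\tau)t,\tau)$ and $(t^2,0)$, so it has rank two and does not depend on $j_2$. Also $J_2^\top P_1J_2=\operatorname{diag}(t^4,1)$. Choose

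$$j_2=j_1+\big(C_1-\operatorname{diag}(t^4,1)\big)s_1/b_2=(1,0)^\top+O(t).$$

Then $y_1=C_1s_1$, and (3.3) gives $W_2=W_1$.

*Iteration 2.* The rows of $N_2$ are $j_2^\top$, $t(1-\tau,\,a_2/a_0)$ and $(t^2,0)$. The system

$$j_2^\top s=-a_2,\qquad(1-\tau,\ a_2/a_0)\,s=0$$

has a nonsingular limit, whose solution is $(-a_2,a_0)^\top$. Using the solution of this system as a trial step shows that $r_2+N_2s_2=O(t^2)$. Thus $s_2$ satisfies the system up to $O(t)$, and

$$s_2\to(-a_2,a_0)^\top .$$

By (i), $r_3=(0,b_0,0)^\top$, and $J_3$ has rows $(1,0)$, $(0,1)$ and $(0,t)$. Hence $P_2W_2=0$, and $M_2=P_2J_3$ has rank two. The second rows of $J_2$ and $J_3$ agree, so $y_2^\flat=0$ and $y_2=C_2s_2$. Therefore $W_3=0$.

*Closing the orbit.* Define

$$x_0=(R-I)^{-1}(s_0+s_1+s_2),\qquad x_{k+1}=x_k+s_k\quad(k=0,1,2).$$

Then $x_3=Rx_0$. Since $s_0+s_1+s_2\to(-a_0,a_0)^\top$, the limits in (ii) hold. The method is equivariant under orthogonal changes of variables and residuals, so (i) and $W_3=0$ extend the three iterations above to all $k$. □

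**Theorem 3** *Let $m>n\ge2$. There is a $C^\infty$ map $r:\mathbf R^n\to\mathbf R^m$ such that $r(0)=0$, $J(0)$ has full column rank, $f$ is strongly convex, and the following holds. Every neighborhood of $0$ contains a point $x_0\neq0$ from which the SZ-Broyden method, with $W_0=0$, the vector* (2.1) *and arbitrary $\phi_k\ge0$, is well-defined and cycles with period 12.*

**Proof.** It suffices to treat $(n,m)=(2,3)$. In higher dimensions, append each additional variable as a residual and fill up with zero residuals. The matrices are then block diagonal, and the additional variables remain zero.

Let $\chi$ be a smooth function on $\mathbf R^2$ that equals 1 near the origin and is supported in the ball of radius $1/4$. For the data of Lemma 3, put

$$h(x)=\sum_{k=0}^{11}\chi\Big(\frac{x-x_k}{\|x_k\|}\Big)\big\{r_k-Ex_k+(J_k-E)(x-x_k)\big\}.$$

If $a_0\le1/2$, $a_1\le a_0/4$, $a_2\le a_1/4$ and $t$ is small, the twelve terms have disjoint supports. The map $Ex+h(x)$ then interpolates the data. By (i) and (ii), for every $\ell$ there is $K_\ell$, depending only on $\chi$ and $\ell$, with

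$$\limsup_{t\to0}\|h\|_{C^\ell}\le K_\ell\,(a_1a_0^{-\ell}+a_2a_1^{-\ell}).$$

Given $a_0$ and $\ell$, we can therefore make $\|h\|_{C^\ell}$ arbitrarily small by choosing $a_1$, $a_2$ and $t$ in this order.

Choose such functions $h_1,h_2,\dots$, supported in disjoint annuli inside the unit ball that shrink to $0$, with $\|h_i\|_{C^{i+1}}\le\epsilon2^{-i}$. Then

$$r(x)=Ex+\sum_{i\ge1}h_i(x)$$

is $C^\infty$, with $r(0)=0$ and $J(0)=E$. Moreover $G=I+O(\epsilon)$ uniformly, so $f$ is strongly convex for small $\epsilon$. By Lemma 3, each annulus contains a cycle of period 12. □

### 6.2. Failure of superlinear convergence on a linear problem

Let $r(x)=Ex$, so that $y^\flat=0$. We identify $\mathbf R^2$ with the range of $E$ and put $z=(0,0,1)^\top$. Given an orthonormal basis $(a,v)$ of $\mathbf R^2$ and angles $\theta\in(0,\pi/2)$ and $\alpha$, write $c=\cos\theta$, $\sigma=\sin\theta$ and

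$$d=ca+\sigma v,\qquad d^\perp=-\sigma a+cv,$$
$$u=v\cos\alpha+z\sin\alpha,\qquad u^\perp=-v\sin\alpha+z\cos\alpha .$$

We say that $(x,N)$ has *type* $(\theta,\alpha,\beta)$ if, for some such basis, $x$ is a nonzero multiple of $a$ and

$$N=aa^\top+uv^\top+\beta u^\perp(d^\perp)^\top .$$

Here left factors are taken in $\mathbf R^3$ and right factors in $\mathbf R^2$. Since $N^\top a=a$, such a pair satisfies $W^\top r=0$.

**Lemma 4** *Let $(x,N)$ have type $(\theta,\alpha,\beta)$ with $\beta\neq0$. Define $\theta_+\in(0,\pi/2)$, with cosine $c_+$ and sine $\sigma_+$, by*

$$\tan\theta_+=(1+\beta^2)\cot\theta, \tag{6.1}$$

*and define the plane vectors and determinant*

$$\begin{aligned}
q_1&=\big(\sigma c(1-\cos\alpha)+\sigma\beta\sin\alpha,\ \ c\sin\alpha+\beta\cos\alpha\big),\\
q_2&=\big(c^2+\sigma^2\cos\alpha,\ \ -\sigma\sin\alpha\big),\qquad h=c_+q_1+\sigma_+q_2,\\
D&=\det(q_1,q_2)=-c\sin\alpha-\beta(c^2\cos\alpha+\sigma^2).
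\end{aligned}$$

*If $D\ne0$, the update is well-defined,*

$$\frac{\|x_+\|}{\|x\|}=\frac{\beta^2}{1+\beta^2}\sin\theta, \tag{6.2}$$

*and $(x_+,N_+)$ has type $(\theta_+,\alpha_+,\beta_+)$, where*

$$w=(1-\sqrt\phi)\frac h{\|h\|^2}+\sqrt\phi\,\frac{Rq_1}{D\sigma_+},\qquad(\cos\alpha_+,\sin\alpha_+)=\frac w{\|w\|},\qquad\beta_+=D\|w\|. \tag{6.3}$$

*Moreover, every pair near $(x,N)$ that satisfies $W^\top r=0$ is mapped in one well-defined iteration to a pair with a type near $(\theta_+,\alpha_+,\beta_+)$.*

**Proof.** By homogeneity, take $x=a=cd-\sigma d^\perp$. Since $B=I+\beta^2d^\perp(d^\perp)^\top$,

$$s=-cd+\frac{\sigma}{1+\beta^2}d^\perp,\qquad x_+=-\frac{\sigma\beta^2}{1+\beta^2}d^\perp .$$

This proves (6.2). In the new basis $a_+=d^\perp$, $v_+=-d$, the step is a multiple of $d_+=c_+a_++\sigma_+v_+$. The range of $P$ has the basis $(v_+,z)$, and in this basis $Ma_+=q_1$ and $Mv_+=q_2$.

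Rescale $(s,y)$ so that $s=d_+$. Then $y=\sigma_+v_+$, $s^\top y=\sigma_+^2>0$ and $Ms=h$. As $D\ne0$, the update is well-defined.

The vector $MC^{-1}v_+$ has inner products $0$ and $1$ with $q_1$ and $q_2$, so it equals $Rq_1/D$. Using $h^\top Rq_1=D\sigma_+$, we find $\lambda^{-1}=\sigma_+^2\|w\|^2$. Thus (3.1) gives

$$M+\Delta=\frac w{\|w\|}v_+^\top+Z,\qquad Z=M-(1-\sqrt\phi)\frac{hh^\top M}{\|h\|^2}-\sqrt\phi\,\frac{hv_+^\top}{\sigma_+}.$$

We have $Zd_+=0$ and

$$Za_+=\sqrt\phi\,q_1-(1-\sqrt\phi)\sigma_+D\frac{Rh}{\|h\|^2}=-\sigma_+DRw .$$

Hence $Z=DRw\,(d_+^\perp)^\top$. Adding $QJ_+=a_+a_+^\top$ proves (6.3).

For a nearby pair, choose $a_+$ along $x_+$, $v_+$ orthogonal to it and $d_+$ along $s$, all continuously, and define $q_1=Ma_+$ and $q_2=Mv_+$. The computation of $M+\Delta$ used only $D\ne0$ and $0<\theta_+<\pi/2$, so it still applies. □

**Theorem 4** *Let $r(x)=Ex$, fix $\phi_k\equiv\phi\ge0$, and let $\varepsilon,\delta>0$. The set*

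$$\{(x_0,W_0):\ 0<\|x_0\|<\varepsilon,\ \|W_0\|<\delta,\ W_0^\top r_0=0\}$$

*has a nonempty relatively open subset on which the SZ-Broyden method with* (2.1) *is well-defined, does not terminate, and satisfies $x_k\to0$ and*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}=\begin{cases}1/2,&\phi=0,\\ 1,&\phi>0.\end{cases}$$

*For $\phi>0$, we also have $\lim\|x_k\|^{1/k}>0$, so the convergence is not even r-superlinear.*

**Proof.** We find a region of types that traps the iteration, and then enter it with a small $W_0$. The types after one and two iterations from $(\theta,\alpha,\beta)$ are denoted by $(\theta_1,\alpha_1,\beta_1)$ and $(\theta_2,\alpha_2,\beta_2)$. By (6.1),

$$\tan\theta_2=\frac{1+\beta_1^2}{1+\beta^2}\tan\theta . \tag{6.4}$$

Implied constants depend only on $\phi$.

*The case $\phi>0$.* Let $\theta$ and $\mu=|\alpha|+1/|\beta|$ be small. In the first iteration, $\cos\theta_1=O(\theta/\beta^2)$ and

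$$q_1=\beta\,(O(\theta\mu),\,1+O(\mu)),\qquad q_2=(1+O(\mu),\,O(\theta\mu)),\qquad D=-\beta(1+O(\mu)).$$

Each of $h$, $Rq_1/(D\sin\theta_1)$ and $w$ therefore has the form $(1+O(\mu),O(\theta\mu))$. Consequently,

$$\alpha_1=O(\theta\mu),\qquad\beta_1=-\beta(1+O(\mu)),\qquad\tan\theta_2=(1+O(\mu))\tan\theta .$$

In the second iteration,

$$q_1=\beta_1(O(\theta\mu),\,1+O(\mu)),\qquad q_2=O(1),\qquad D=-\beta_1(1+O(\mu)).$$

Hence $\|h\|\ge|\beta_1|/2$ and $w\sin\theta_2=\sqrt\phi\,(1+O(\mu),O(\theta\mu))$. By (6.3), there is $K$ such that

$$\mu_2\le K\theta\mu,\qquad|\ln\tan\theta_2-\ln\tan\theta|\le K\mu .$$

If $\theta$ and $\mu$ are initially small enough, induction gives $\mu_{2j}\le2^{-j}\mu$ and keeps $\tan\theta_{2j}$ within a factor of two of $\tan\theta$. It also shows that $\theta_{2j}\to\theta_\infty>0$. Then $|\beta_k|\to\infty$ and $\theta_{2j+1}\to\pi/2$.

By (6.2), the error ratios tend alternately to $\sin\theta_\infty$ and $1$. In particular, $\|x_k\|^{1/k}\to\sqrt{\sin\theta_\infty}\in(0,1)$.

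*The case $\phi=0$.* Now $\alpha_+$ is the polar angle of $h$, and $\beta_+=D/\|h\|$. Write $\alpha=\pi/2-\omega$ and $\beta=-1+b$, and let $\mu=\theta+|\omega|+|b|$ be small. In the first iteration, $\cos\theta_1=\theta/2+O(\theta\mu)$ and

$$q_1=(O(\theta),\,1-\omega+O(\mu^2)),\qquad q_2=(1+O(\theta^2),\,-\theta+O(\theta\mu)),$$
$$D=-1+\omega+O(\mu^2),\qquad h=(1+O(\theta^2),\,-\theta/2+O(\theta\mu)).$$

Thus $\alpha_1=-\theta/2+O(\theta\mu)$ and $\beta_1=-1+\omega+O(\mu^2)$. By (6.4),

$$\theta_2=\theta\,(1-\omega+b+O(\mu^2)). \tag{6.5}$$

In the second iteration,

$$q_1=(\theta/2+O(\theta\mu),\,\beta_1+O(\theta^2)),\qquad q_2=(1+O(\theta^2),\,O(\theta)),$$
$$D=-\beta_1+O(\theta^2),\qquad h=(3\theta/2+O(\theta\mu),\,\beta_1+O(\theta^2)).$$

Thus $\alpha_2=-\pi/2+3\theta/2+O(\theta\mu)$ and $\beta_2=1+O(\theta^2)$.

Changing the sign of the third row of $N$ does not affect the points $x_k$, and it changes the signs of $\alpha$ and $\beta$. After this reflection,

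$$\omega_2=3\theta/2+O(\theta\mu),\qquad b_2=O(\theta^2). \tag{6.6}$$

For small $\bar\theta$, relations (6.5) and (6.6) show that the region

$$0<\theta<\bar\theta,\qquad\theta<\omega<2\theta,\qquad|b|<\theta/2$$

is mapped into itself, with $\theta_2\le\theta(1-\theta/4)$. They also show that every type with sufficiently small $\mu$ is mapped into this region.

It follows that $\theta_{2j}\to0$, $\theta_{2j+1}\to\pi/2$ and $\beta_k^2\to1$. By (6.2), the error ratios tend alternately to $0$ and $1/2$.

*Entering the regions.* Take a pair of type $(\theta,0,\beta)$ with $0<\beta<\delta$ and $0<\|x_0\|<\varepsilon$. Then $W_0=\beta z(d^\perp)^\top$ has norm $\beta$, and

$$q_1=(0,\beta),\qquad q_2=(1,0),\qquad D=-\beta .$$

Let $\theta\uparrow\pi/2$ with $\beta$ fixed. Then $\theta_+\to0$ and $h\to(0,\beta)$. If $\phi>0$, we get $\sigma_+w\to(\sqrt\phi,0)$, so $\alpha_+\to0$ and $|\beta_+|\to\infty$. If $\phi=0$, we get $\alpha_+\to\pi/2$ and $\beta_+\to-1$.

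For $\theta$ close to $\pi/2$, one iteration therefore produces a type covered by the corresponding case above. By the last assertion of Lemma 4, the same holds on a relatively open neighborhood of $(x_0,W_0)$. □

## 7. Concluding Remarks

The hypothesis $\rho>0$ in the theorem of Ogasawara and Yabe cannot be dropped, either for local convergence or for q-superlinear convergence. Theorem 2 and Proposition 1 describe how the guarantee degenerates. With the standard initialization and secant vector and a Lipschitz Jacobian of full rank, the worst-case radius has exact order $\rho^{1/3}$ as $\rho\to0$. For the convex class, delaying the first update removes the dependence on $\rho$.

All our results concern unit steps. The cycles of Theorem 3 start from special points and use a smooth but nonanalytic residual, whereas the open sets of Theorem 4 give slow convergence rather than nonconvergence. We do not know whether nonconvergence can occur on open sets arbitrarily near a nondegenerate zero of an analytic residual.

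## References

[1] M. Al-Baali and R. Fletcher: Variational methods for non-linear least squares. *Journal of the Operational Research Society*, **36** (1985) 405–421.

[2] R. H. Byrd and J. Nocedal: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, **26** (1989) 727–739.

[3] Y.-H. Dai: Convergence properties of the BFGS algorithm. *SIAM Journal on Optimization*, **13** (2002) 693–701.

[4] R. Fletcher and C. Xu: Hybrid methods for nonlinear least squares. *IMA Journal of Numerical Analysis*, **7** (1987) 371–389.

[5] A. Griewank and Ph. L. Toint: Local convergence analysis for partitioned quasi-Newton updates. *Numerische Mathematik*, **39** (1982) 429–448.

[6] J. Huschens: On the use of product structure in secant methods for nonlinear least squares problems. *SIAM Journal on Optimization*, **4** (1994) 108–129.

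[7] Q. Jin and A. Mokhtari: Non-asymptotic superlinear convergence of standard quasi-Newton methods. *Mathematical Programming*, **200** (2023) 425–473.

[8] W. F. Mascarenhas: The divergence of the BFGS and Gauss Newton methods. *Mathematical Programming*, **147** (2014) 253–276.

[9] H. Ogasawara and H. Yabe: Superlinear convergence of the Sheng-Zou-Broyden method for nonlinear least squares problems. *Journal of the Operations Research Society of Japan*, **46** (2003) 1–21.

[10] A. Rodomanov and Yu. Nesterov: New results on superlinear convergence of classical quasi-Newton methods. *Journal of Optimization Theory and Applications*, **188** (2021) 744–769.

[11] S.-B. Sheng and Z.-H. Zou: A new secant method for nonlinear least squares problems. *Numerical Mathematics, A Journal of Chinese Universities*, **2** (1993) 125–137.

[12] H. Yabe: Variations of structured Broyden families for nonlinear least squares problems. *Optimization Methods and Software*, **2** (1993) 107–144.

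[13] H. Yabe and T. Takahashi: Factorized quasi-Newton methods for nonlinear least squares problems. *Mathematical Programming*, **51** (1991) 75–100.

[14] J. Z. Zhang, L. H. Chen and N. Y. Deng: A family of scaled factorized Broyden-like methods for nonlinear least squares problems. *SIAM Journal on Optimization*, **10** (2000) 1163–1179.
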